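\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,float}
\usepackage[round]{natbib}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}

\title{A Sharp Phase Diagram for $K$-means Clustering via\\ Nonnegative Low-rank Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonnegative low-rank (NLR) factorization is a scalable substitute for the semidefinite programming (SDP) relaxation of $K$-means. Its published justification needs clusters so far apart that every label can be recovered. We determine when the substitution is valid for Gaussian mixtures with bounded separation and dimension $p$ proportional to the sample size $n$. For two balanced clusters and $p\ge n$, the answer is given by an explicit critical value $\kappa^*<2$ of the trace constraint. Below $\kappa^*$, the SDP has a unique solution, and it has an exact nonnegative factor with two columns. Above $\kappa^*$, and hence at the standard trace $2$, no bounded rank attains the optimum, however large the fixed separation is. In both phases we obtain the exact limits of the optimal value and the mis-clustering error, and we approximate the solution in nearly linear time. For any number of clusters, we show that the SDP solution correlates with the truth above the spectral threshold and collapses below it. For generic centers, the same threshold decides whether NLR is exact at some trace.
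\end{abstract}

\section{Introduction}

The SDP relaxation of \citet{PW} has strong statistical guarantees for $K$-means clustering, but its variable is a dense $n\times n$ matrix $Z$. Following \citet{BM} and \citet{KSP}, \citet{ZCYZ} restrict it to $Z=UU^T$, where $U\ge0$ has a few columns. The resulting NLR method now runs on more than $10^8$ points \citep{XKKC}.

NLR inherits the guarantees of the SDP when the two problems have the same optimum. \citet{ZCYZ} obtain this in the exact recovery regime, where the SDP returns the true partition. That regime needs a squared separation of at least order $\log n$. Their closing discussion identifies this coincidence of optima as the basis of their theory, and leaves weak separation open. When clusters overlap, there is no evident candidate for the SDP solution, and no evident reason for it to have low rank or a nonnegative factor.

{\bf Our contributions.} We study Gaussian mixtures with bounded separation and $p/n\to\gamma$. We treat the trace $\kappa$ of $Z$, usually set to $K$, as a parameter.

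For two balanced clusters and $\gamma\ge1$, we solve the SDP asymptotically (Theorem~\ref{thm:main}). There is an explicit critical trace $\kappa^*<2$. For $\kappa<\kappa^*$, NLR with two columns solves the SDP exactly, even when almost half of the points are misclassified. For $\kappa>\kappa^*$, the surplus trace spreads over a diverging number of noise directions, and every bounded rank leaves an optimality gap. So the standard choice $\kappa=2$ always lies in the phase where NLR is not exact.

The surplus trace has vanishing Frobenius norm. This gives the exact limiting error of the standard SDP, and an $O(np\log n)$ algorithm that reproduces its solution to any fixed accuracy (Theorem~\ref{thm:alg}).

For every $K$ and every $\gamma>0$, we locate the onset of these phenomena at the spectral threshold of \citet{BBP} (Theorem~\ref{thm:K}). For two balanced clusters, this is also the threshold below which no method beats random guessing \citep{Mio}.

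{\bf Organization.} Section~\ref{sec:back} sets up the problem and reviews earlier work. Section~\ref{sec:crit} defines the critical trace and the algorithm. Section~\ref{sec:theory} states the theorems. Complete proofs and a discussion of limitations are in the Supplementary Material.

\section{Background on the $K$-means SDP and Its Low-rank Restriction}\label{sec:back}

Let $X=(X_1,\dots,X_n)\in\R^{p\times n}$, $A=-X^TX$ and $J=\one\one^T/n$. For a fixed real $\kappa>1$, the SDP and its NLR restriction are
\begin{align}
&\min\big\{\langle A,Z\rangle:\ Z\succeq0,\ Z\ge0,\ Z\one=\one,\ \tr Z=\kappa\big\},\label{eq:sdp}\\
&\min\big\{\langle A,UU^T\rangle:\ U\in\R^{n\times r},\ U\ge0,\ UU^T\one=\one,\ \|U\|_F^2=\kappa\big\}.\label{eq:nlr}
\end{align}
We call NLR \emph{exact} if the two minima agree. The true membership matrix $Z^*$ is the orthogonal projection onto the span of the cluster indicators.

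\medskip\noindent{\bf Assumption A (Bounded separation, proportional dimension).} The data are $X_i=\mu_{z_i}+\varepsilon_i$, with i.i.d.\ labels $z_i$ and independent noise $\varepsilon_i\sim N(0,\sigma^2I_p)$. The number of clusters $K$, the label probabilities and the ratios $\|\mu_k-\mu_l\|/\sigma$ are fixed, and $p/n\to\gamma\in(0,\infty)$.

\medskip
Let $s$ be the largest eigenvalue of $\Sigma=\mathrm{Cov}(\mu_{z_1})/\sigma^2$, and put $\lambda_+=(1+\sqrt\gamma)^2$. The spectral threshold is $s=\sqrt\gamma$. In the \emph{balanced two-cluster model}, the labels are uniform on $\{\pm1\}$ and $s=\|\mu_1-\mu_{-1}\|^2/(4\sigma^2)$.

We normalize the objective as $\val(Z)=\langle A,J-Z\rangle/(n\sigma^2)$ and write $\OPT$ for its maximum over the feasible set of \eqref{eq:sdp}. A feasible $Z$ is \emph{$\delta$-optimal} if $\val(Z)\ge\OPT-\delta$. ``With high probability'' (w.h.p.) means with probability tending to one.

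For $\kappa=K$, \citet{CY} found the sharp threshold at which \eqref{eq:sdp} returns $Z^*$. Below that threshold, \citet{GV} and, for a related program, \citet{FC} proved exponential error bounds with unspecified constants. \citet{CY26} recently obtained the sharp exponent as the signal-to-noise ratio diverges. These results do not determine the rank of the solution or its error at a fixed signal-to-noise ratio. On the NLR side, \citet{TSC} studied fractional solutions on manifold data, and \citet{XHCZ} developed a second-order solver whose global guarantee assumes a benign landscape.

The closest results concern other SDPs. For the relaxation with unit diagonal, \citet{JMR} predicted exact asymptotics by the non-rigorous cavity method, and \citet{MS} proved its detection threshold. \citet{BBS} proved that a relaxation of angular synchronization can have rank one without recovering the signal. \citet{MR} analyzed nonnegative PCA by approximate message passing (AMP), and \citet{BKW} showed that its SDP relaxation is not tight on pure noise.

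\section{The Critical Trace and a Two-column Algorithm}\label{sec:crit}

Consider the balanced two-cluster model with $s>\sqrt\gamma$. Let $\xi\sim N(0,1)$, with distribution function $\Phi$, and let $\clip$ be the projection onto $[-1,1]$. For $\rho\ge0$ and $\theta>0$, define
\[
a=\E\clip\Big(\frac{\rho+\xi}{\theta}\Big),\qquad q=\E\clip\Big(\frac{\rho+\xi}{\theta}\Big)^2,\qquad \pi_0=\mathbb P(|\rho+\xi|<\theta).
\]
Let $\rho=\rho(\theta)$ be the positive root of
\begin{equation}\label{eq:rho}
\rho^2\,(s+\gamma q/a^2)=s^2,
\end{equation}
and set $\rho(\theta)=0$ if there is none. Then $a,q,\pi_0$ become functions of $\theta$, as do
\begin{equation}\label{eq:scal}
T=\theta\sqrt{sa^2+\gamma q},\qquad \lambda=\Big(1+\frac{\pi_0}{T}\Big)(T+\gamma),\qquad \nu=\frac{T+\pi_0}{\theta}.
\end{equation}
Let $\theta^*$ be the largest root of $\lambda(\theta)=\lambda_+$. The \emph{critical trace} is
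\[
\kappa^*=1+q(\theta^*).
\]
For $1<\kappa<\kappa^*$, let $\theta_\kappa$ be the largest root of $q(\theta)=\kappa-1$. For $\kappa\ge\kappa^*$, let $\theta_\kappa=\theta^*$. Lemma~\ref{lem:curve} shows that these quantities are well defined, that $1<\kappa^*<2$, and that $\kappa^*\to2$ as $s\to\infty$.

Algorithm~\ref{alg} is a variant of the generalized power method \citep{Bou}. Its output is nonnegative, and it meets the equality constraints of \eqref{eq:nlr} only approximately, at trace $\min\{\kappa,\kappa^*\}$.

\begin{algorithm}[H]
\caption{Clipped power iteration}\label{alg}
\textbf{Input.} Centered data $X_c=X(I-J)$, noise level $\sigma$, parameters $\lambda>\lambda_+$ and $C>0$.

\textbf{Algorithm.} Let $G_c=X_c^TX_c/(n\sigma^2)$, used only through matrix--vector products.
\begin{enumerate}
\item Apply $\lceil C\log n\rceil$ power iterations of $G_c$ to a Gaussian vector. Rescale the result $w$ so that $\|w\|_\infty=1$.
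\item Repeat $\lceil C\log n\rceil$ times: $w\gets\clip(G_cw/\lambda)$, entrywise.
\end{enumerate}
\textbf{Output.} $U=(2n)^{-1/2}\,[\one+w,\ \one-w]\in\R_+^{n\times2}$.
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

Assumption A is in force throughout.

\begin{thm}[\bf Phase diagram for two clusters]\label{thm:main}
Consider the balanced two-cluster model with $s>\sqrt\gamma$, and fix $\kappa>1$. Suppose that $\gamma\ge1$, or that $\min\{\kappa,\kappa^*\}\le3/2$.
\begin{enumerate}
\item[(a)] If $\kappa<\kappa^*$, then w.h.p.\ \eqref{eq:sdp} has a unique solution, and it equals $UU^T$ for some $U\in\R_+^{n\times2}$. Hence NLR is exact for every $r\ge2$.
\item[(b)] If $\kappa>\kappa^*$, then for each fixed $r$ there is $\delta>0$ such that w.h.p.\ no feasible matrix of rank at most $r$ is $\delta$-optimal. Hence NLR is not exact for any fixed $r$.
\item[(c)] Evaluate $\rho$ and $\nu$ at $\theta=\theta_\kappa$. Let $\hat Z$ be any solution of \eqref{eq:sdp}, and let $\hat v\hat v^T/n$ be a best rank-one approximation of $\hat Z-J$. Then, in probability,
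\[
\OPT\to\nu^2+\lambda_+(\kappa-\kappa^*)_+,\qquad \|\hat Z-J-\hat v\hat v^T/n\|_F\to0.
\]
For a suitable global sign of $\hat v$, the empirical law of $(z_i\hat v_i)_{i\le n}$ converges to the law of $\clip((\rho+\xi)/\theta)$. In particular, the mis-clustering error of $\mathrm{sign}(\hat v)$ converges to $\Phi(-\rho)$.
\end{enumerate}
\end{thm}

\begin{thm}[\bf The SDP solution in nearly linear time]\label{thm:alg}
Under the hypotheses of Theorem~\ref{thm:main}, fix $\epsilon>0$. If $\kappa<\kappa^*$, take $\lambda=\lambda(\theta_\kappa)$. If $\kappa\ge\kappa^*$, take any fixed $\lambda>\lambda_+$ close enough to $\lambda_+$. For a large enough constant $C$, Algorithm~\ref{alg} uses $O(np\log n)$ operations, and w.h.p.\ $\|UU^T-\hat Z\|_F\le\epsilon$ for every solution $\hat Z$ of \eqref{eq:sdp}.
\end{thm}

\begin{thm}[\bf Sharp threshold for any number of clusters]\label{thm:K}
Let $K\ge2$ and $\gamma>0$ be arbitrary, and let $\hat Z$ be any solution of \eqref{eq:sdp}.
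\begin{enumerate}
\item[(a)] If $s<\sqrt\gamma$, then for every $\kappa>1$ we have $\|\hat Z-J\|_F\to0$ in probability, and the conclusion of Theorem~\ref{thm:main}(b) holds.
\item[(b)] If $s>\sqrt\gamma$, then for every $\kappa>1$ there is $c>0$ such that w.h.p.\ $\langle\hat Z-J,Z^*\rangle\ge c$.
\item[(c)] If $s>\sqrt\gamma$ is a simple eigenvalue of $\Sigma$, then there is $\kappa_0>1$ such that the conclusion of Theorem~\ref{thm:main}(a) holds for each $\kappa\in(1,\kappa_0)$.
\end{enumerate}
\end{thm}

{\bf Proof sketches.} We use AMP to construct an approximately stationary matrix $J+vv^T/n$ whose entries have a known law. This use of AMP as a proof device follows \citet{BM12} and \citet{DM}. For the constraint $Z\ge0$ we use a block rank-one multiplier, as \citet{IMPV} and \citet{CY} do for partition matrices. Ours is supported on the pairs with $v_iv_j=-1$.

The main difficulty is to show that the dual slack matrix is positive semidefinite for every $\lambda$ above the noise edge $\lambda_+$, although the multiplier depends on the noise. A sign symmetry removes this dependence. Positivity then reduces to one scalar inequality, which follows from a variance bound for nonnegative Lipschitz functions of a Gaussian.

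Above $\kappa^*$, we place the surplus trace on many top noise eigenvectors, in the manner of \citet{MS} and \citet{BKW}. Every near-optimal matrix must spread it out as well. The reason is that all vectors in a thin random subspace have nearly Gaussian entries, as in projection pursuit \citep{BKN}. A large eigenvalue in such a direction would make some entries of $Z$ negative.

{\bf Implications of the theorems.} For two balanced clusters with $\gamma\ge1$, the coincidence of optima used by \citet{ZCYZ} fails at trace $2$ for every fixed $s\ne\sqrt\gamma$. Lowering the constraint $\|U\|_F^2=2$ below $\kappa^*$ restores it for all $s>\sqrt\gamma$. This costs nothing statistically as $\kappa\uparrow\kappa^*$, in the following sense: by Theorem~\ref{thm:main}(c), all traces $\kappa\ge\kappa^*$ give the same limiting error, and by Theorem~\ref{thm:alg} two columns approximate their solutions. At the other end, $\kappa\downarrow1$ gives $\rho^2\to(s^2-\gamma)/(s+\gamma)$, the value for spectral clustering.

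\newpage
\section*{Supplementary Material}
Appendix~\ref{app:pre} fixes notation and states the results we cite. Appendices~\ref{app:main}--\ref{app:K} prove the theorems. The lemmas are proved in Appendix~\ref{app:lem}, and Appendix~\ref{app:disc} discusses limitations.

\appendix
\section{Notations and cited propositions}\label{app:pre}

For $u,w\in\R^n$, write $\ip uw=u^Tw/n$, $\|u\|_n^2=\ip uu$ and $u\otimes w=uw^T/n$. The vector $|u|$ is taken entrywise. For matrices, $\|\cdot\|$ is the operator norm. The symbol $o(1)$ means convergence to zero in probability, in $\|\cdot\|_n$ for vectors in $\R^n$. Empirical laws converge in probability in the Wasserstein-2 distance.

Translating or rotating the data does not change $\val$. We therefore take $\sigma=1$ and $\E\mu_{z_1}=0$, put the centers in the first $d\le K-1$ coordinates, and make $\Sigma$ diagonal with $\Sigma_{11}=s$. Then
\[
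G:=X^TX/n=xx^T/n+G_0,\qquad G_0=N^TN .
\]
Here $x\in\R^{n\times d}$ holds the first $d$ coordinates, so $x^Tx/n\to I+\Sigma$. The matrix $N\in\R^{(p-d)\times n}$ has i.i.d.\ $N(0,1/n)$ entries and is independent of $(x,z)$. In the two-cluster model, $d=1$ and $x_i\sim N(\sqrt s z_i,1)$ given $z_i$.

A feasible matrix is $Z=J+Y$ with $Y\succeq0$, $Y\one=0$, $\tr Y=\kappa-1$ and $Y_{ij}\ge-1/n$. Its value is $\tr(GY)$. For any $\lambda$ and any symmetric $B$, the matrix $W=\lambda I-G-B$ satisfies
\begin{equation}\label{eq:dual}
\val(Z)=\lambda(\kappa-1)+\tr(BJ)-\tr(WY)-\tr(BZ).
\end{equation}
For vectors with $\ip fv>0$, we use the entrywise nonnegative multiplier
\[
B(f,v)=\frac{|f|\otimes|f|-f\otimes f}{\ip fv},\qquad \|B(f,v)\|\le\frac{\|f\|_n^2}{\ip fv}.
\]

\begin{prop}[\bf Wishart matrices]\label{prop:rmt}
\ \begin{enumerate}
\item[(i)] $\|G_0\|\to\lambda_+$. The spectral law of $G_0$ tends to a Marchenko--Pastur law $\mathrm{MP}$ with right edge $\lambda_+$. Its transform $g(\lambda)=\int(\lambda-y)^{-1}\mathrm{MP}(dy)$ satisfies $g(\lambda)\le\lambda^{-1/2}$ for $\lambda\ge\lambda_+$, with equality at $\lambda_+$.
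\item[(ii)] For $\lambda>\lambda_+$, $u^T(\lambda-G_0)^{-1}u=g(\lambda)+o(1)$ uniformly over polynomially many Euclidean unit vectors $u$ independent of $G_0$.
\item[(iii)] Suppose $s>\sqrt\gamma$ is a simple eigenvalue of $\Sigma$. The two largest eigenvalues of $G_c=(I-J)G(I-J)$ have distinct limits, and the larger exceeds $\lambda_+$. The empirical law of a suitably signed top eigenvector $\zeta$, with $\|\zeta\|_n=1$, tends to a finite Gaussian mixture with a common positive variance.
\end{enumerate}
\end{prop}

For (i), see \citet{BS}. The bound on $g$ follows from its value at $\lambda_+$, because $\sqrt\lambda/(\lambda-y)$ decreases in $\lambda$. Part (ii) follows from orthogonal invariance and concentration on the sphere.

For (iii), apply Theorems 2.1 and 2.2 of \citet{BGN} on $\one^\perp$. They state that an independent additive spike $\vartheta$ creates an outlier at $g^{-1}(1/\vartheta)$ exactly when $\vartheta g(\lambda_+)>1$. Its eigenvector then has a positive limiting overlap with that spike and none with spikes of other sizes. Here the spikes are $1+\Sigma_{jj}$. By invariance, the part of $\zeta$ orthogonal to $\one$ and to the columns of $x$ has a uniform direction, which gives the stated law.

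\begin{prop}[\bf State evolution; \citealp{BM11,BMN}]\label{prop:se}
Consider the two-cluster model, and let $(\mathsf z,\mathsf x)$ be a copy of $(z_1,x_1)$ independent of $\xi$. Let $\phi:\R^2\to\R$ be Lipschitz, let $c,\tau>0$ satisfy $\tau^2=\gamma c^2\,\E\phi(\mathsf x,\tau\xi)^2$, and put $\chi=\E\,\partial_2\phi(\mathsf x,\tau\xi)$. Starting from an independent $h^0\sim N(0,\tau^2I_n)$ and $y^{-1}=0$, iterate
\[
v^k=\phi(x,h^k),\qquad y^k=Nv^k-c\chi\,y^{k-1},\qquad h^{k+1}=cN^Ty^k-\gamma c\,v^k .
\]
For fixed $k$, the empirical law of $(z_i,x_i,h^0_i,\dots,h_i^k)$ tends to that of $(\mathsf z,\mathsf x,\mathsf h_0,\dots,\mathsf h_k)$. The $\mathsf h_j$ are centered, jointly Gaussian with variance $\tau^2$, and independent of $(\mathsf z,\mathsf x)$, and $\mathsf h_0$ is independent of the others. With $Q_{jl}=\E\,\phi(\mathsf x,\mathsf h_j)\phi(\mathsf x,\mathsf h_l)$, one has $\E\,\mathsf h_{j+1}\mathsf h_{l+1}=\gamma c^2Q_{jl}$ and $(y^j)^Ty^l/n\to\gamma Q_{jl}$.
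\end{prop}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Properties of the scalar equations}
Along the curve $\rho=\rho(\theta)$, define
\[
\mathsf e=\nu\,(|\rho+\xi|-\theta)_+,\qquad D=\E\,\mathsf e>0,\qquad \eta=1-\frac{\Var(\mathsf e)}{\sqrt\lambda\,D}.
\]

\begin{lem}[\bf The solution curve]\label{lem:curve}
The function $\rho(\theta)$ is well defined and continuous, and $\theta^*$ exists. On $[\theta^*,\infty)$ we have $\rho>0$, $T>\sqrt\gamma$ and
\begin{equation}\label{eq:nu}
\nu^2=\lambda q+D .
\end{equation}
Moreover $\lambda>\lambda_+$ for $\theta>\theta^*$. As $\theta\to\infty$, $q\to0$ and $\rho^2\to(s^2-\gamma)/(s+\gamma)$. Finally, $0<2-\kappa^*\le\lambda_+/s$.
\end{lem}

In particular, $\theta_\kappa$ exists and exceeds $\theta^*$ when $1<\kappa<\kappa^*$.

\begin{lem}[\bf A Gaussian variance inequality]\label{lem:gauss}
Let $\psi\ge0$ be $1$-Lipschitz, with $E=\E\psi(\xi)>0$ and $V=\Var\psi(\xi)$. Then $V/2+(V/E)^2<1$.
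\end{lem}

\begin{lem}[\bf Positive margin]\label{lem:eta}
Let $\theta\ge\theta^*$. If $\gamma\ge1$ or $q(\theta)\le1/2$, then $\eta(\theta)>0$.
\end{lem}

The hypotheses of Theorem~\ref{thm:main} thus give $\eta(\theta_\kappa)>0$. The condition ``$\gamma\ge1$ or $\min\{\kappa,\kappa^*\}\le3/2$'' is used nowhere else.

\subsection{An approximate primal-dual pair}

\begin{lem}[\bf Approximate stationary point]\label{lem:amp}
Fix $\theta>\theta^*$. There is a random vector $H\in\R^n$ such that the empirical law of $(z_i,H_i)$ tends to that of $(\mathsf z,\nu\mathsf z(\rho+\xi))$, and the vectors
\[
v=v_\theta=\clip\big(H/(\nu\theta)\big),\qquad f=H-\nu\theta v,\qquad \tilde e=|f|-D\one
\]
satisfy
\begin{equation}\label{eq:stat}
(G-\lambda)v=f+o(1),\qquad \ip{\tilde e}{(\lambda-G_0)^{-1}\tilde e}\to g(\lambda)\Var(\mathsf e).
\end{equation}
Also $\ip xv\to m:=(1+\pi_0/T)\sqrt s\,a>0$.
\end{lem}

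The vector $f$ vanishes where $|v_i|<1$ and has the sign of $v_i$ elsewhere. From the limiting law,
\[
\|v\|_n^2\to q,\qquad \ip fv=\ip{|f|}{\one}\to D,\qquad \ip v\one\to0,\qquad \ip{|f|}{v}=\ip f\one\to0 .
\]
Put $B=B(f,v)$ and $W=\lambda I-G-B$. Then $Bv=-f+o(1)$, and therefore
\begin{equation}\label{eq:facts}
Wv=o(1),\qquad \tr(BJ)\to D,\qquad \ip v{Bv}\to-D,\qquad \ip v{Gv}\to\lambda q+D .
\end{equation}

\begin{lem}[\bf Coercivity of the dual slack]\label{lem:coer}
For $w\perp\one$, let $w'=w-v\,\ip xw/\ip xv$. Uniformly in such $w$,
\[
\ip w{Ww}\ge\eta\,\ip{w'}{(\lambda-G_0)w'}-o(1)\|w\|_n^2 .
\]
\end{lem}

\subsection{The low-rank phase}
Let $\cM_q=\{w\perp\one:\ \|w\|_n^2=q,\ w_iw_j\ge-1\ \text{for all }i,j\}$. The next lemma is deterministic.

\begin{lem}[\bf Exact certificate]\label{lem:cert}
Let $q=\kappa-1$, let $\hat v$ maximize $\ip w{Gw}$ over $\cM_q$, and put $\alpha=\max_i\hat v_i$. Suppose $\hat v$ takes at least two values in $(-1/\alpha,\alpha)$. Then
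\begin{equation}\label{eq:kkt}
G\hat v=\hat\lambda\hat v+\hat\beta\one+\hat f
\end{equation}
for scalars $\hat\lambda,\hat\beta$ and a vector $\hat f$ that is positive only where $\hat v_i=\alpha$ and negative only where $\hat v_i=-1/\alpha$.

Suppose further that $\hat f\ne0$ and that $\hat W=\hat\lambda I-G-B(\hat f,\hat v)$ is positive definite on a hyperplane of $\one^\perp$. Then $J+\hat v\otimes\hat v$ is the unique solution of \eqref{eq:sdp}. It equals $UU^T$ for
\[
U=\frac{[\one+\alpha\hat v,\ \alpha\one-\hat v]}{\sqrt{n(1+\alpha^2)}}\ge0 .
\]
\end{lem}

\emph{Proof of Theorem~\ref{thm:main} for $\kappa<\kappa^*$.} Take $\theta=\theta_\kappa$, so that $q=\kappa-1$, $\lambda>\lambda_+$ and $\eta>0$. The set $S_0=\{i:|v_i|<1/2\}$ has positive limiting density, and $v$ has positive limiting variance on it. Apply an affine map close to the identity to these coordinates, so as to correct the mean and the norm of $v$. This gives a point $v+o(1)$ of $\cM_q\cap[-1,1]^n$.

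By \eqref{eq:facts}, a maximizer $\hat v$ over $\cM_q$ therefore has value at least $\lambda q+D-o(1)$. Applying \eqref{eq:dual} to $Y=\hat v\otimes\hat v$ gives $\ip{\hat v}{W\hat v}\le o(1)$. By Lemma~\ref{lem:coer}, $\hat v$ is within $o(1)$ of a multiple of $v$. Comparing norms, and changing the sign of $\hat v$ if needed, we get $\hat v=v+o(1)$.

Each of the values $\pm1$ is taken by a positive fraction of the entries of $v$. So $\alpha\ge1-o(1)$ and $1/\alpha\ge-\min_i\hat v_i\ge1-o(1)$. The set $S=\{i\in S_0:|\hat v_i|<3/4\}$ omits only $o(n)$ points of $S_0$, and the normalized Gram matrix of $\one$ and $\hat v$ restricted to $S$ has a nonsingular limit. Hence \eqref{eq:kkt} holds w.h.p. Comparing it with \eqref{eq:stat} gives
\[
\hat f-f=(\lambda-\hat\lambda)\hat v-\hat\beta\one+o(1).
\]
The left side vanishes on $S$. Thus $\hat\lambda\to\lambda$ and $\hat\beta\to0$, and then $\hat f=f+o(1)$.

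It follows that $\hat f\neq0$ and $\|\hat W-W\|\to0$. By Lemma~\ref{lem:coer}, $\hat W\succeq\eta(\lambda-\lambda_+)-o(1)$ on $\{\one,x\}^\perp$. Lemma~\ref{lem:cert} now proves (a). Part (c) follows from $\hat v=v+o(1)$, \eqref{eq:facts} and \eqref{eq:nu}, since the limiting law of $z_iv_i$ has no atom at zero. \qed

\subsection{The high-rank phase}
The next two lemmas hold for every $K$.

\begin{lem}[\bf Spreading the surplus trace]\label{lem:spread}
Uniformly over $w\perp\one$ with $\|w\|_\infty\le1$ and $\|w\|_n^2\le\kappa-1$,
\[
\OPT\ge\lambda_+(\kappa-1)+\ip w{(G-\lambda_+)w}-o(1).
\]
\end{lem}

\begin{lem}[\bf Nonnegativity forces spreading]\label{lem:flat}
For all $C_0,\epsilon>0$ there is $\delta>0$ such that w.h.p.\ the following holds. Let $V=V_0+R$ have $n$ rows and any number of columns. Suppose that all entries of $VV^T$ are at least $-1$, that the rows of $V_0$ have norm at most $C_0$, and that
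\[
\|R\|_F^2\le C_0n,\qquad \tr\big(R^T(\lambda_+-G_0)R\big)\le\delta n .
\]
Then $\|R\|\le\epsilon\sqrt n$.
\end{lem}

\begin{prop}[\bf Structure of near-optimal matrices]\label{prop:struct}
Let $\kappa\ge\kappa^*$ and $\eta(\theta^*)>0$. Then $\OPT\to\lambda_+(\kappa-1)+D(\theta^*)$. For every $\epsilon>0$ there is $\delta>0$ such that, for each $\theta\in(\theta^*,\theta^*+\delta)$, w.h.p.\ every $\delta$-optimal $Z$ satisfies
\[
\|Z-J-v_\theta\otimes v_\theta\|_F\le\epsilon .
\]
\end{prop}

\emph{Proof.} Fix $b\in(0,1)$. For $\theta>\theta^*$ close enough to $\theta^*$, Lemma~\ref{lem:spread} applies w.h.p.\ to $w=b(I-J)v_\theta$. By \eqref{eq:facts}, it gives $\OPT\ge\lambda_+(\kappa-1)+b^2D-o(1)$. In the other direction, \eqref{eq:dual} and Lemma~\ref{lem:coer} give $\OPT\le\lambda(\kappa-1)+D+o(1)$. Letting $\theta\downarrow\theta^*$ and then $b\uparrow1$ proves the limit.

Near $\theta^*$, the quantities $m,D,\eta$ are bounded away from zero and $\E\,\mathsf e^2$ is bounded. The constants below are therefore independent of $\theta$. Let $Z=J+VV^T/n$ be $\delta$-optimal, and write
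\[
V=v\ell^T+R,\qquad \ell=V^Tx/(x^Tv).
\]
The columns of $V$ are orthogonal to $\one$. Also $\|\ell\|\le C_0$ and $\|R\|_F^2\le C_0n$ for a constant $C_0$. Apply Lemma~\ref{lem:coer} to each column of $V$ and use \eqref{eq:dual}:
\[
\frac\eta n\tr\big(R^T(\lambda-G_0)R\big)+\tr(BZ)\le(\lambda-\lambda_+)(\kappa-1)+D(\theta)-D(\theta^*)+\delta+o(1).
\]
Both terms on the left are nonnegative, and the right side is as small as we wish once $\delta$ is small.

Given $\epsilon'>0$, Lemma~\ref{lem:flat} with $V_0=v\ell^T$ therefore yields $\|R\|\le\epsilon'\sqrt n$, and we also have $0\le\tr(BZ)\le\epsilon'$. Since $\|RR^T\|_F\le\|R\|\|R\|_F$,
\[
\big\|Z-J-\|\ell\|^2\,v\otimes v\big\|_F=O(\epsilon').
\]
As $\|B\|_F=O(1)$, \eqref{eq:facts} gives $\tr(BZ)=D(1-\|\ell\|^2)+O(\epsilon')$. Hence $\|\ell\|^2=1+O(\epsilon')$, which proves the claim. \qed

\medskip
\emph{Proof of Theorem~\ref{thm:main} for $\kappa\ge\kappa^*$.} By \eqref{eq:nu}, the limit of $\OPT$ equals $\nu^2+\lambda_+(\kappa-\kappa^*)$. For a solution $\hat Z$, Proposition~\ref{prop:struct} gives $\|\hat Z-J-\hat v\otimes\hat v\|_F\le\epsilon$ and $\|\hat v\otimes\hat v-v_\theta\otimes v_\theta\|_F\le2\epsilon$. So $\hat v$ is within $O(\epsilon)$ of $\pm v_\theta$. The limiting law of $v_\theta$ is continuous in $\theta$, and letting $\epsilon\to0$ and $\theta\downarrow\theta^*$ proves (c).

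For (b), let $Z$ be feasible with rank at most $r$. The matrix $Z-J-v_\theta\otimes v_\theta$ has rank at most $r+2$. For $\theta$ near $\theta^*$, its trace is w.h.p.\ at least $(\kappa-\kappa^*)/2$. Its Frobenius norm is then at least $(\kappa-\kappa^*)/(2\sqrt{r+2})$. Apply Proposition~\ref{prop:struct} with a smaller $\epsilon$. \qed

\section{Proof of Theorem~\ref{thm:alg}}

In both cases $\lambda=\lambda(\theta)$ for some $\theta>\theta^*$, which in the second case can be taken close to $\theta^*$. Let $v=v_\theta$. Since $UU^T=J+w\otimes w$, by Appendix~\ref{app:main} it suffices to bring $w$ within any fixed distance of $\pm v$.

Put $F(w)=\ip w{(G_c-\lambda)w}$ and $\Delta=(\lambda-\lambda_+)/2$. W.h.p.\ $\|G_c\|\le L$ for a constant $L$, and by interlacing the second eigenvalue of $G_c$ is at most $\lambda-\Delta$. So for every vector $e\ge0$, the matrix
\[
S_e=\lambda I+\diag(e)-G_c
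\]
has at most one eigenvalue below $\Delta$. Also $F(u)=\ip e{u^2}-\ip u{S_eu}$, where $u^2$ is entrywise.

\emph{Initialization.} Both $v$ and $Gv$ are asymptotically orthogonal to $\one$, so $G_cv=Gv+o(1)$. Hence $S_{|f|}v=o(1)$ and $F(v)\to D$. The top eigenvalue of $G_c$ is thus at least $\lambda+D/q-o(1)$. Step 1 therefore ends w.h.p.\ with $F(w)\ge c\|w\|_n^2\ge c/n$ for a constant $c>0$.

\emph{Ascent.} The update $w^+$ maximizes $2\ip{G_cw}u-\lambda\|u\|_n^2$ over $u\in[-1,1]^n$. Since $G_c\succeq0$, this gives
\[
F(w^+)-F(w)\ge\lambda\|w^+-w\|_n^2 .
\]
Fix $\delta<\Delta/L$. A step with $\|w^+-w\|_n>\delta\|w^+\|_n$ multiplies $F$ by at least $1+\lambda\delta^2/L$, because $F(w^+)\le L\|w^+\|_n^2$. As $F\le L$ on the cube, some step among the first $O(\delta^{-2}\log n)$ has $\|w^+-w\|_n\le\delta\|w^+\|_n$.

At that step, $G_cw=\lambda w^++\diag(e)w^+$ for some $e\ge0$ supported on $\{i:|w_i^+|=1\}$. Then $S_ew^+=G_c(w-w^+)$, so $S_e$ has an eigenvalue in $[-L\delta,L\delta]$. This must be its smallest eigenvalue. For every $u$ in the cube,
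\[
F(u)\le\ip e\one+L\delta\le F(w^+)+2L\delta .
\]
By monotonicity, the final iterate satisfies $F(w)\ge D-2L\delta-o(1)$.

\emph{Distance to $v$.} The smallest eigenvalue of $S_{|f|}$ is $o(1)$, with eigenvector $v+o(1)$. Let $\ell v$ be the orthogonal projection of $w$ onto the span of $v$. Then
\[
\ip{|f|}{\one-w^2}+\Delta\|w-\ell v\|_n^2\le2L\delta+o(1),
\]
and both terms are nonnegative. The first gives $\ip{|f|}{|w|}=D+O(\delta)$. The second gives $\ip{|f|}{|w|}=|\ell|D+O(\sqrt\delta)$. So $|\ell|=1+O(\sqrt\delta)$, and $w$ is within $O(\sqrt\delta)$ of $\pm v$. Each iteration costs $O(np)$. \qed

\section{Proof of Theorem~\ref{thm:K}}\label{app:K}

\emph{Part (a).} Fix $\lambda>\lambda_+$. By Proposition~\ref{prop:rmt}(ii), $x^T(\lambda-G_0)^{-1}x/n\to g(\lambda)(I+\Sigma)$. The limit has norm at most $(1+s)/(1+\sqrt\gamma)<1$. So w.h.p.\ $\lambda-G\succeq c(\lambda-G_0)$, where $c>0$ does not depend on $\lambda$.

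Lemma~\ref{lem:spread} with $w=0$ then shows that a $\delta$-optimal $J+Y$ satisfies
\[
c\tr\big((\lambda-G_0)Y\big)\le(\lambda-\lambda_+)(\kappa-1)+\delta+o(1).
\]
Take $\delta$ and $\lambda-\lambda_+$ small. Lemma~\ref{lem:flat} with $V_0=0$ makes $\|Y\|$ arbitrarily small. Both claims follow, because $\|Y\|_F^2\le(\kappa-1)\|Y\|$ and $\|Y\|\ge(\kappa-1)/\mathrm{rank}(Y)$.

\emph{Part (b).} Let $x^{(1)}$ be the first column of $x$. Apply Proposition~\ref{prop:rmt}(iii) to the single-spike matrix $G_0+x^{(1)}\otimes x^{(1)}\preceq G$. Truncate the resulting eigenvector at a large constant, center it, and scale it by a small constant. Lemma~\ref{lem:spread} then gives $\OPT\ge\lambda_+(\kappa-1)+c'$ w.h.p., for some $c'>0$.

The matrix $M=(\mu_{z_1},\dots,\mu_{z_n})$ satisfies $M=MZ^*$, $\|M\|^2/n\to s$ and $\|X-M\|^2/n\to\lambda_+$. With $Y=\hat Z-J$,
\[
\sqrt{\OPT}=n^{-1/2}\|XY^{1/2}\|_F\le\sqrt{s\,\langle Y,Z^*\rangle}+\sqrt{\lambda_+(\kappa-1)}+o(1).
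\]
This bounds $\langle Y,Z^*\rangle$ away from zero.

\emph{Part (c).} Let $(\lambda_1,\zeta)$ be the top eigenpair of $G_c$. By Proposition~\ref{prop:rmt}(iii), w.h.p.\ $\lambda_1\le L$ and the top spectral gap is at least $\Delta$, for constants $L,\Delta>0$. Let $q=\kappa-1$ be small. Write $o_q(1)$ for a quantity bounded w.h.p.\ by a function of $q$ that tends to zero with $q$.

Let $\hat v=\sqrt q\,w$ be a maximizer over $\cM_q$. Truncating $\zeta$ at $q^{-1/4}$, centering and rescaling gives a competitor. By the spectral gap, $\delta:=\|w-\zeta\|_n=o_q(1)$ for a suitable sign of $w$.

The entries of $w$ lie in $\mathcal I=q^{-1/2}[-1/\alpha,\alpha]$, so $\dist(\zeta,\mathcal I^n)\le\delta$ in the norm $\|\cdot\|_n$. The limiting law of $\zeta$ is unbounded on both sides, so both endpoints of $\mathcal I$ diverge as $q\to0$. One endpoint has modulus at most $q^{-1/2}$, so for fixed $q$ this distance stays bounded away from zero. Put $b=\Delta^2/(128L^2)$. Since the limiting law has Gaussian tails,
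\begin{equation}\label{eq:tail}
\dist\big(\zeta,(1+b)\mathcal I^n\big)\le o_q(1)\dist(\zeta,\mathcal I^n)\le o_q(1)\,\delta .
\end{equation}

The coordinates at which $w$ equals an endpoint of $\mathcal I$ form an $o_q(1)$ fraction and carry $o_q(1)$ of its norm. So \eqref{eq:kkt} holds. Put $f=\hat f/\sqrt q$, which is supported on these coordinates. Its projection onto $\mathrm{span}(\one,w)$ has norm $o_q(1)\|f\|_n$. Its projection onto the orthogonal complement equals that of $(G_c-\lambda_1)(w-\zeta)$. Hence $\|f\|_n\le2L\delta$.

Let $\tau=\ip fw=\max_{u\in\mathcal I^n}\ip fu$. Pairing \eqref{eq:kkt} with $w$ gives
\[
\tau+\Delta\delta^2/2\le\tau+\lambda_1-\ip w{Gw}=\lambda_1-\hat\lambda=o_q(1).
\]
Pairing it with $\zeta$ and using \eqref{eq:tail} gives
\[
(\lambda_1-\hat\lambda)(1-\delta^2/2)=\ip f\zeta\le(1+b)\tau+o_q(1)\,\delta^2 .
\]
For small $q$, the two displays imply $\Delta\delta^2/4\le2b\tau$. Thus $\tau>0$, and
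\[
\|B(\hat f,\hat v)\|\le\frac{\|f\|_n^2}\tau\le\frac{32L^2b}\Delta=\frac\Delta4 .
\]
So $\hat W\succeq3\Delta/4-o_q(1)$ on $\{\one,\zeta\}^\perp$, and Lemma~\ref{lem:cert} applies. \qed

\section{Proof of lemmas}\label{app:lem}

{\bf Lemma~\ref{lem:curve} (The solution curve).}
\emph{Proof.} We have $\partial_\rho a=\pi_0/\theta$, and $a=0$ at $\rho=0$. So $\theta a/\rho$ is the average of the decreasing function $\pi_0$ over $[0,\rho]$. Also $q$ increases in $\rho$. The left side of \eqref{eq:rho} therefore extends continuously to $\rho=0$ and is strictly increasing in $\rho$. It is at least $s\rho^2$. Hence $\rho(\theta)\le\sqrt s$ is unique and continuous. When $\rho>0$, \eqref{eq:rho} gives
\begin{equation}\label{eq:T}
T=s\theta a/\rho\ge s\pi_0 .
\end{equation}

As $\theta\to\infty$, we have $\theta a/\rho\to1$ and $\theta^2q-\rho^2\to1$, uniformly in $\rho\le\sqrt s$. It follows that $\rho^2\to(s^2-\gamma)/(s+\gamma)$, $q\to0$, $T\to s$, and $\lambda\to(1+1/s)(s+\gamma)>\lambda_+$.

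As $\theta\to0$, $T\le\theta\sqrt{s+\gamma}\to0$. So there is a largest $\theta_1$ with $T=\sqrt\gamma$. At $\theta_1$ we have $\lambda<\lambda_+$, because $\pi_0<1$. Hence $\theta^*>\theta_1$ exists, $\lambda>\lambda_+$ beyond it, and $T>\sqrt\gamma$ on $[\theta^*,\infty)$. On this interval $\rho>0$, since $\rho=0$ would give $T^2=\gamma\,\E\min\{\xi^2,\theta^2\}<\gamma$. At $\theta^*$, \eqref{eq:T} gives $0<1-q\le\pi_0\le T/s\le\lambda_+/s$.

For \eqref{eq:nu}, compute $\E[(\rho+\xi)\clip((\rho+\xi)/\theta)]$ by Gaussian integration by parts and also directly. This gives $\rho a+\pi_0/\theta=\theta q+D/\nu$. With $\omega=T/\theta$, \eqref{eq:scal} and \eqref{eq:T} give $\omega=\rho a+\gamma q/\omega$. Therefore
\[
\nu=\omega+\frac{\pi_0}\theta=\frac D\nu+\frac{q(T+\gamma)}\omega=\frac{D+\lambda q}\nu .
\]
\qed

\medskip\noindent
{\bf Lemma~\ref{lem:gauss} (A Gaussian variance inequality).}
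\emph{Proof.} Let $\psi^*$ be the nondecreasing function for which $\psi^*(\xi)$ has the law of $\psi(\xi)$. By the Gaussian isoperimetric inequality, it is $1$-Lipschitz. Choose $b$ so that $k(u)=(u+b)_+$ has Gaussian mean $E$.

The function $k-\psi^*$ has mean zero, is nonpositive for $u\le-b$, and is nondecreasing afterwards. So it changes sign at most once, from negative to positive. Since $k+\psi^*$ is nondecreasing, $\E[(k-\psi^*)(k+\psi^*)]\ge0$. It thus suffices to treat $\psi=k$.

Regard $E$, $V$ and $R=V/E$ as functions of $b$. Put $P=\Phi(b)$ and $\varphi=\Phi'(b)$. Then $E'=P$ and $V'=2E(1-P)$. The function $V/2+R^2$ tends to $0$ as $b\to-\infty$ and to $1/2$ as $b\to\infty$. If the lemma fails, this function has a critical point at which $R^2\ge1-V/2$. Setting its derivative to zero gives $V(1-P)(V+4R^2)=2PR^4$. Hence
\[
\frac{2V(1-P)}P=\frac{4R^4}{V+4R^2}\ge R^2-\frac V4\ge1-\frac{3V}4,
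\quad\text{that is,}\quad \frac VP\Big(2-\frac{5P}4\Big)\ge1 .
\]

Let $c_j$ be the coefficients of $k$ in the orthonormal Hermite basis. Then $V=\sum_{j\ge1}c_j^2$, $\sum_jjc_j^2=\E k'(\xi)^2=P$, $c_1=P$ and $c_2=\varphi/\sqrt2$. So $3V\le P+2P^2+\varphi^2/2$.

Comparing the Gaussian measures of a square and its circumscribed disc gives $(2P-1)^2\le1-e^{-b^2}$. Equivalently, $\varphi^2\le(2/\pi)P(1-P)$. Hence
\[
\frac VP\le\frac{1+2P+(1-P)/\pi}3\le0.44+0.56P .
\]
But $(0.44+0.56P)(2-1.25P)=0.88+0.57P-0.7P^2<0.997$ for all $P$, a contradiction. \qed

\medskip\noindent
{\bf Lemma~\ref{lem:eta} (Positive margin).}
\emph{Proof.} Let $E$ and $V$ be the mean and variance of $(|\rho+\xi|-\theta)_+$, and put $R=V/E$. Then $\eta=1-\nu R/\sqrt\lambda$, and \eqref{eq:nu} reads $\nu=E+\lambda q/\nu$. If $\eta\le0$, then
\[
\sqrt\lambda\le\nu R=V+\lambda qR/\nu\le V+\sqrt\lambda\,qR^2,\qquad\text{so}\qquad 1\le V/\sqrt\lambda+qR^2 .
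\]
If $\gamma\ge1$, then $\sqrt\lambda\ge2$, and this contradicts Lemma~\ref{lem:gauss}. If $q\le1/2$, the Gaussian Poincar\'e inequality gives $V\le1-\pi_0\le q\le1/2$. Since $\lambda>1$, and $R<1$ by Lemma~\ref{lem:gauss}, we again have a contradiction. \qed

\medskip\noindent
{\bf Lemma~\ref{lem:amp} (Approximate stationary point).}
\emph{Proof.} Put $c=1+\pi_0/T$ and $t=cT=\nu\theta$, so that $\lambda=t+\gamma c$ and $m=c\sqrt s\,a$. Take
\[
\phi(x,h)=\clip\big((mx+h)/t\big),\qquad \tau^2=\gamma c^2q .
\]
The variable $\mathsf z(m\mathsf x+\tau\xi)$ is independent of $\mathsf z$ and Gaussian. Its mean is $csa=\nu\rho$ and its variance is $c^2(sa^2+\gamma q)=\nu^2$. Hence $\E\phi^2=q$, and Proposition~\ref{prop:se} applies with $\chi=\pi_0/t=1-1/c$. For every $k$, the vector $H^k=mx+h^k$ has the required limiting law. Gaussian integration by parts gives $\ip x{v^k}\to\sqrt s\,a+m\chi=m$.

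Let $r_k$ be the correlation of $\mathsf h_k$ and $\mathsf h_{k+1}$. Then $r_0=0$ and $r_{k+1}=\Psi(r_k)$. By Hermite expansion, $\Psi$ is a power series with nonnegative coefficients, and
\[
\Psi(1)=1,\qquad \Psi'(1)=\gamma c^2\,\E(\partial_2\phi)^2=\gamma\pi_0/T^2<1 .
\]
Thus $r_k\to1$. Consequently the large-$n$ limits of $\|h^{k+1}-h^k\|_n$ and $\|y^k-y^{k-1}\|/\sqrt n$ tend to zero as $k\to\infty$. With $f^k=H^k-tv^k$, the recursion gives
\[
(G-\lambda)v^k-f^k=\big(\ip x{v^k}-m\big)x+(h^{k+1}-h^k)-(c-1)N^T(y^k-y^{k-1}).
\]
Take $H=H^{k_n}$ for a deterministic sequence $k_n\to\infty$ that grows slowly enough. This proves all claims except the second limit in \eqref{eq:stat}.

For that limit, let $S$ be a diagonal matrix of independent uniform signs, independent of everything else. Replacing $(x,N,h^0)$ by $(Sx,NS,Sh^0)$ preserves their joint law. Since $\phi$ is odd, it replaces $H$ by $SH$ and leaves $\tilde e$ unchanged. It also replaces $\Gamma=(\lambda-G_0)^{-1}$ by $S\Gamma S$. So $\ip{\tilde e}{\Gamma\tilde e}$ has the same law as
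\[
\frac1n\sum_{i,j}S_{ii}S_{jj}\,\tilde e_i\tilde e_j\Gamma_{ij}.
\]
Condition on everything but $S$. The mean is $n^{-1}\sum_i\tilde e_i^2\Gamma_{ii}$, which tends to $g(\lambda)\Var(\mathsf e)$ by Proposition~\ref{prop:rmt}(ii). The variance is at most $2\|\Gamma\|^2\|\tilde e\|_n^2\max_j\tilde e_j^2/n$. This tends to zero, because Wasserstein-2 convergence implies $\max_j\tilde e_j^2/n\to0$. \qed

\medskip\noindent
{\bf Lemma~\ref{lem:coer} (Coercivity of the dual slack).}
\emph{Proof.} Let $\|w\|_n=1$, so that $\|w'\|_n=O(1)$. Since $Wv=o(1)$ and $w'\perp x$,
\[
\ip w{Ww}=\ip{w'}{Ww'}+o(1)\ge\ip{w'}{(\lambda-G_0)w'}-\ip{|f|}{w'}^2/D-o(1).
\]
As $\ip\one{w'}=o(1)$, we may replace $|f|$ by $\tilde e$. By Cauchy--Schwarz,
\[
\ip{\tilde e}{w'}^2\le\ip{\tilde e}{(\lambda-G_0)^{-1}\tilde e}\,\ip{w'}{(\lambda-G_0)w'} .
\]
Now use \eqref{eq:stat} and $g(\lambda)\le\lambda^{-1/2}$. \qed

\medskip\noindent
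{\bf Lemma~\ref{lem:cert} (Exact certificate).}
\emph{Proof.} The pair $(\hat v,\alpha)$ maximizes $\ip w{Gw}$ over pairs $(w,\alpha')$ with $\alpha'>0$, $w\perp\one$, $\|w\|_n^2=q$ and $-1/\alpha'\le w_i\le\alpha'$. The vectors $\one$ and $\hat v$ are linearly independent on the coordinates where no bound is active. So the active constraint gradients are linearly independent, and the KKT conditions hold.

Stationarity in $w$ is \eqref{eq:kkt}. Stationarity in $\alpha'$ is $\sum_i(\hat f_i)_+=\alpha^{-2}\sum_i(-\hat f_i)_+$, which says $\ip{|\hat f|}{\hat v}=0$.

If $\hat f\ne0$, then $\ip{\hat f}{\hat v}>0$, and $\hat B=B(\hat f,\hat v)$ satisfies $\hat B\hat v=-\hat f$. Thus $\hat W\hat v=-\hat\beta\one$, and $\hat v$ lies in the kernel of the quadratic form of $\hat W$ on $\one^\perp$. This form is positive definite on a hyperplane, so it is positive semidefinite with kernel spanned by $\hat v$.

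Next, $\hat B_{ij}>0$ only if $\hat f_i\hat f_j<0$, and then $1+\hat v_i\hat v_j=0$. So the last two traces in \eqref{eq:dual} are nonnegative for every feasible $Z$, and both vanish at $J+\hat v\otimes\hat v$. Moreover, $\tr(\hat WY)=0$ and $\tr Y=q$ force $Y=\hat v\otimes\hat v$. The formula for $U$ is checked by expanding $UU^T$. \qed

\medskip\noindent
{\bf Lemma~\ref{lem:spread} (Spreading the surplus trace).}
\emph{Proof.} Let $\Pi$ project onto the top $k=\lceil\sqrt n\rceil$ eigenvectors of $(I-J)G_0(I-J)$. By interlacing and Proposition~\ref{prop:rmt}(i), $\tr(G\Pi)/k\ge\lambda_+-o(1)$.

The range of $\Pi$ is a uniformly random subspace of $\one^\perp$. Apply the Johnson--Lindenstrauss bound to the vectors $(I-J)(e_i\pm e_j)$, where $e_i$ are the standard basis vectors, and polarize. This gives, w.h.p.,
\[
\max_{i\ne j}|\Pi_{ij}|/k=O\big(n^{-1}\sqrt{\log n/k}\big).
\]
With $b=1-n^{-1/8}$, the matrix
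\[
J+b\,w\otimes w+\big(\kappa-1-b\|w\|_n^2\big)\,\Pi/k
\]
is therefore feasible for large $n$. Its value gives the bound. \qed

\medskip\noindent
{\bf Lemma~\ref{lem:flat} (Nonnegativity forces spreading).}
\emph{Proof.} We choose a large $L$, then a small $\beta>0$, and then a small $\delta$. Put $\psi(u)=(u-L)_+$, $\mu=\E\psi(\xi)$ and $P=\Phi(-L)$. Then $P\ge L\mu$.

The top $k=\lfloor\beta n\rfloor$ eigenvectors of $G_0$ span a uniformly random subspace. We realize it as the range of a standard Gaussian matrix $\Xi\in\R^{n\times k}$. W.h.p.\ the singular values of $\Xi/\sqrt n$ lie in $[1/2,2]$, and for all unit vectors $b\in\R^k$,
\begin{equation}\label{eq:unif}
\big|\ip{\psi(\Xi b)}\one-\mu\big|\le\epsilon_\beta,\qquad \big\|\Xi^T\psi(\Xi b)/n-Pb\big\|\le\epsilon_\beta,
\end{equation}
where $\epsilon_\beta=O(\sqrt{\beta\log(1/\beta)})$. Indeed, for fixed unit vectors $b,b'$, the quantity $\ip{\psi(\Xi b)}{\Xi b'}$ is an average of i.i.d.\ subexponential variables with mean $Pb^Tb'$. On the singular value event it is $O(1)$-Lipschitz in $(b,b')$. Bernstein's inequality and a union bound over $\beta$-nets of size $(3/\beta)^k$ give the second bound. The first is proved in the same way.

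Write $R=\Xi M+R_2$ with $\Xi^TR_2=0$. Then $\|M\|\le2\sqrt{C_0}$. The $(k+1)$-th eigenvalue of $G_0$ is w.h.p.\ at most $\lambda_+-c_\beta$ for some $c_\beta>0$. The hypothesis on $R$ therefore gives $\|R_2\|_F^2/n\le(\delta+o(1))/c_\beta$.

Let $b$ be a top left singular vector of $M$, and put $u_\pm=\psi(\pm\Xi b)/(n\mu)\ge0$. For small $\beta$ and $\delta$, \eqref{eq:unif} gives $(\one^Tu_+)(\one^Tu_-)\le2$ and
\[
V^Tu_\pm=\pm y+r_\pm,\qquad y=(P/\mu)M^Tb,\qquad \|r_\pm\|\le C_0+1 .
\]
Since $u_\pm\ge0$ and the entries of $VV^T$ are at least $-1$,
\[
-2\le u_+^TVV^Tu_-\le-\|y\|^2+2(C_0+1)\|y\|+(C_0+1)^2 .
\]
Hence $L\|M\|\le\|y\|\le3(C_0+1)$, and
\[
\|R\|/\sqrt n\le6(C_0+1)/L+\|R_2\|_F/\sqrt n .
\]
This is at most $\epsilon$ for large $L$ and small $\delta$. \qed

\section{Discussion}\label{app:disc}

The explicit phase diagram is proved for two balanced clusters. When $\gamma<1$ and $\min\{\kappa,\kappa^*\}>3/2$, the same proof applies whenever the explicit inequality $\eta(\theta_\kappa)>0$ holds. We do not claim that it always holds there. We also leave open the exact rank at $\kappa=\kappa^*$ and the boundary case $s=\sqrt\gamma$.

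For $K\ge3$, the exact solutions in Theorem~\ref{thm:K}(c) have two columns, so they capture only the leading split of the mixture. We do not locate the sharp boundary at which $K$ columns become exact.

Finally, our negative results concern the global optimum of NLR. They show that a weak-separation theory for the algorithm of \citet{ZCYZ} cannot in general rest on equality with the SDP at trace $K$. They do not rule out that this algorithm converges quickly to a good clustering.

\end{document}
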